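# When does event triggering save broadcasts in distributed online constrained convex optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how dynamic regret and cumulative constraint violation depend on the number of broadcasts in distributed online convex optimization with time-varying constraints. The functions are convex and Lipschitz on a bounded set in $\mathbb R^p$, the horizon is $T$, and the time-varying directed graph can be flooded in $H\ge2$ iterations. The benchmark is feasible and has path length at most $P\in[1,T/H]$. Each agent may broadcast $M\le T$ times. Agents know these parameters, see their own functions in full, do not see the links, and have unrestricted local computation. Put
$$\Psi(d)=T\min\{1,\ \sqrt{HP/M},\ \sqrt d\,HP/M\}.$$
For network-averaged performance, the minimax rate is $\sqrt{PT}+\Psi(p)$, and a deterministic periodic algorithm attains it. For the worst agent, the rate is $\sqrt{HPT}+\Psi(p)$. A randomized event-triggered algorithm attains it on every run, and meets the budget in expectation on inputs fixed in advance. Deterministic algorithms and data-independent schedules can guarantee only $\Psi(\infty)$ on every run. For fixed $p,H,P$, a sure $O(\sqrt T)$ regret bound at every agent therefore costs $\tilde\Theta(\sqrt T)$ broadcasts with randomized event triggering, and $\Omega(T)$ if either ingredient is removed. The number of reals in a message does not depend on $T$.

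**Keywords:** Communication complexity, cumulative constraint violation, dynamic regret, event-triggered communication

## 1. Introduction

In distributed online convex optimization, each agent sees only its own losses and constraints but is judged on those of the whole network. Standard algorithms communicate at every iteration. Event triggering is meant to lower this cost by letting the data decide when agents speak [1].

The authors of [3] add event triggering to the primal–dual method of [2], which handles time-varying constraints and directed graphs. With summable thresholds they obtain, for example, $O(\sqrt T(1+P_T))$ dynamic network regret and $O(T^{3/4})$ network cumulative constraint violation, where $P_T$ is the path length of the benchmark. The number of broadcasts is studied only by simulation. The randomized trigger of [4] gives $O(T^{2/3})$ expected static regret and violation in a related model, but transmits with probability bounded away from zero.

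For a single learner, the optimal dynamic regret is $\sqrt{T(1+P_T)}$ [5], and static regret and violation can both be $\tilde O(\sqrt T)$ [6]. With $M$ fixed communication rounds, some agent has regret $\Omega(T/\sqrt M)$ [7]. A randomized learner that changes its decision only $M$ times can achieve expected static regret $\tilde O(\sqrt T+\sqrt p\,T/M)$ [8]. For moving benchmarks, [9] bounds expected regret plus the number of changes by $\tilde O(T^{2/3}(1+P_T)^{1/3})$. The last two results are centralized and have no time-varying constraints.

These works leave open the two questions behind [3]: how many broadcasts are needed, and does event triggering reduce that number? We answer both in the model of Section 2.

- **Network averages.** Theorem 1 treats the metrics of [2, 3]. For fixed $p,H,P$, a deterministic periodic algorithm has $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation with $O(\sqrt T\log T)$ broadcasts. So the barrier of [7] does not apply to these metrics in fixed dimension. The network enters the regret only through an additive term.
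- **Individual agents.** Theorem 2 gives the same orders in $T$ for every agent, using a random probe and an event trigger. As in [3], the performance bounds hold on every run. Only the broadcast count is random.
- **Optimality.** Theorem 3 gives lower bounds that match in $T,P,M,H,p$ up to logarithms. They allow messages of any length, shared randomness, and signalling by silence. They also determine what a data-independent schedule loses at each small failure probability.

Section 2 formulates the problem, Section 3 presents the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

**Notations.** $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ is the positive part, and $\mathcal P_{\mathbb X}$ is projection onto $\mathbb X$. The $j$th coordinate of $x$ is $x^{(j)}$, and $\xi$ is a standard Gaussian vector in $\mathbb R^p$. The constants $c,C>0$ are absolute and may change from line to line.

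## 2. Problem formulation and motivation

At iteration $t\in[T]$, agent $i\in[n]$ chooses $x_{i,t}\in\mathbb X$. It then learns its loss $f_{i,t}$ and its vector constraint function $g_{i,t}$, and either broadcasts or stays silent. A broadcast reaches its out-neighbors in a directed graph $\mathcal G_t$, which the agents do not observe. Write
$$v_{i,t}=\|[g_{i,t}]_+\|,\qquad f_t=\frac1n\sum_i f_{i,t},\qquad v_t=\frac1n\sum_i v_{i,t}.$$

**Assumption 1.** $\mathbb X$ is a compact convex subset of the unit ball. All $f_{i,t}$ and $v_{i,t}$ are convex and $1$-Lipschitz on $\mathbb X$.

**Assumption 2.** If all agents relay what they hold during any $H$ consecutive iterations, then everything held at the start reaches every agent. We call this an *exchange*.

**Assumption 3.** The benchmark $y_1,\dots,y_T\in\mathbb X$ satisfies $v_t(y_t)=0$ and $\sum_t\|y_{t+1}-y_t\|\le P$.

Assumption 1 follows from the corresponding assumption of [3] after rescaling. The $B$-strong connectivity of [3] implies Assumption 2 for every $H\ge(n-1)B$. No doubly stochastic weights are needed. Throughout,
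$$n\ge2,\quad T\ge3,\quad H\ge2,\quad 1\le P\le T/H,\quad 1\le M\le T.$$
Agents know these numbers, $\mathbb X$, and their own indices. They may share a random seed.

An *instance* consists of functions, graphs and a benchmark that satisfy Assumptions 1–3 and are fixed before the run. An algorithm has *budget* $M$ if, on every instance, each agent broadcasts at most $M$ times in expectation. It is *time-triggered* if the broadcast times depend only on the seed, and *deterministic* if it uses no seed.

To see where communication can be saved, take linear losses $\langle\omega_s,x\rangle$, $s\in[L]$, with $\Omega=\sum_s\omega_s$, and a matrix step size $A\succeq0$. An agent that stays at $m$ falls behind the iterates $m-A\sum_{s'<s}\omega_{s'}$ by
$$\sum_{s'<s}\omega_s^\top A\omega_{s'}=\tfrac12\Omega^\top A\Omega-\tfrac12\sum_s\omega_s^\top A\omega_s. \tag{1}$$
The first term can grow like $L^2$, and this produces the rate $T/\sqrt M$. It can be recovered by displacements from $m$ that are correct only on average, either over the agents or over a random probe. Nonlinear losses penalize such displacements. We will choose $A$ so that a potential function gains more from the nonlinearity than the agents lose.

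## 3. Distributed work-function algorithm

### 3.1. Algorithm description

Extend each function $\psi\in\{f_{i,t},v_{i,t}\}$ to $\mathbb R^p$ by $x\mapsto\min_{y\in\mathbb X}\{\psi(y)+\|x-y\|\}$. The extension is convex and $1$-Lipschitz. It is at least $\psi(\mathcal P_{\mathbb X}x)$, because $\|\mathcal P_{\mathbb X}x-y\|\le\|x-y\|$ for $y\in\mathbb X$.

A *step* is a block of $\Delta$ consecutive iterations. Let $\tilde f_{i,s}$ and $\tilde v_{i,s}$ be the averages of the extended functions over step $s$. An *epoch* consists of at most $L$ steps. Omitting an agent index means averaging over agents. The parameters are
$$N=\frac{2T}\Delta,\quad \kappa=2\sqrt{\ln T},\quad \sigma=3456\kappa L,\quad \Lambda\ge\max\Big\{\sigma(\sqrt p+\kappa),\sqrt{N/P}\Big\},\quad R=21\Lambda P. \tag{2}$$

For a continuous convex $W:\mathbb X\to\mathbb R$, let
$$\phi(z)=\min_{x\in\mathbb X}\Big\{W(x)+\tfrac\Lambda2\|x\|^2-\langle z,x\rangle\Big\},$$
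with minimizer $x(z)$. The map $x(\cdot)=-\nabla\phi$ is $1/\Lambda$-Lipschitz. Its Jacobian $x'(z)$ exists almost everywhere, is symmetric, and satisfies $0\preceq x'(z)\preceq I/\Lambda$. Define
$$\Phi(W)=\mathbb E\,\phi(\sigma\xi),\qquad m=\mathbb E\,x(\sigma\xi)\in\mathbb X,\qquad A=\mathbb E\,x'(\sigma\xi). \tag{3}$$

Messages are kept short by Talagrand's embedding theorem [16], in the following form. For any finite family $k_s\in\mathbb R^p$, there are $O(p\log 2p)$ vectors $c_r$ such that
$$\tfrac12\sum_s|\langle k_s,y\rangle|\le\sum_r|\langle c_r,y\rangle|\le\sum_s|\langle k_s,y\rangle|\qquad\text{for all }y. \tag{4}$$

**Algorithm 1.** Start with $W=0$ and $q=1$. In each epoch, agent $i$ does the following, breaking ties by fixed rules.

1. Compute $m$ and $A$ from (3).
2. In step $s$, play $\mathcal P_{\mathbb X}(m+d_{i,s})$, where $d_{i,s}$ is given by Rule A or Rule B below.
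3. After the step, set $\ell_{i,s}=\frac12(\tilde f_{i,s}/q+\tilde v_{i,s})$, choose $\omega_{i,s}\in\partial\ell_{i,s}(m)$, and put
$$h_{i,s}(y)=\ell_{i,s}(m+y)-\ell_{i,s}(m)-\langle\omega_{i,s},y\rangle.$$
Let $2k_{i,s}$ be a subgradient of $h_{i,s}$ at a maximizer of $h_{i,s}$ over $E=\{Au:\|u\|\le54L\}$.
4. At the end of the epoch, compress $(k_{i,s})_s$ to $(c_{i,r})_r$ by (4). Use one exchange to share these vectors and the local sums needed to compute
$$\Omega=\sum_s\omega_s,\quad \bar k=\sum_sk_s,\quad J=\frac{108L}n\sum_{j,s}\|Ak_{j,s}\|,\quad U=\frac23\Big(\sum_s\tilde v_s(m)+2J\Big).$$
5. Put $F(x)=\langle\Omega+\bar k,x-m\rangle+\frac1n\sum_{j,r}|\langle c_{j,r},x-m\rangle|$. Replace $W$ and $q$ by
$$W^+(x)=\min_{y\in\mathbb X}\{W(y)+F(y)+2\Lambda\|x-y\|\},\qquad q^+=q\Big(1+\frac U{4R}\Big). \tag{5}$$

All agents hold the same $W$ and $q$. A broadcast contains $O(np^2\log2p)$ reals. Define the *excess* of an epoch as
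$$Z=4\Omega^\top A\Omega+\sum_s\langle\omega_s,d_s\rangle. \tag{6}$$

Two separate copies of Algorithm 1 take turns, so that one can complete an exchange while the other makes the decisions [15].

**Rule A (deterministic and periodic).** Take $\Delta=1$ and $L=\lceil HT/M\rceil\ge H$. The copies alternate epochs of $L$ steps, and
$$d_{i,s}=-8A\sum_{s'<s}\omega_{i,s'}.$$

**Rule B (randomized and event-triggered).** Take $\Delta=H$, $L=\lceil8T/M\rceil$ and $\lambda=1-1/L$. The copies alternate steps. In each epoch of $L$ steps, draw a fresh common $\tau$ uniformly from $[L]$, and exchange the vectors $\omega_{j,\tau}$ after step $\tau$. All agents use
$$d_s=0\quad(s\le\tau),\qquad d_s=-18L\lambda^{s-\tau}A\omega_\tau\quad(s>\tau).$$
The final exchange also carries the scalars $\sum_s\langle\omega_{j,s},d_s\rangle$, so every agent knows $Z$.

*Event-triggering check.* Starting from $D=0$, update $D\leftarrow[D+Z-9L'/\Lambda]_+$ after each epoch, where $L'$ is its number of steps. Once $D>\Lambda P$, all later epochs of this copy have one step, no probe, and $d_s=0$.

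The point $m$ is a Gaussian, regularized version of Sellke's functional Steiner point of a work function [10], and also the mean of a perturbed leader [11]. The weight $q$ adapts the exponential penalty of [6], and $D$ is Page's cumulative-sum statistic [14]. Charging local exploration to a wider distribution is in the spirit of [12]. Random times within a block are used to offset blocking effects for bandits in [13]. The main new ingredient is Lemma 1.

### 3.2. Performance metrics

For agent $i$, put
$$\mathrm{Reg}_i=\sum_t\big(f_t(x_{i,t})-f_t(y_t)\big),\qquad \mathrm{CCV}_i=\sum_tv_t(x_{i,t}).$$
Net-Reg and Net-CCV denote the averages over $i$. Max-Reg and Max-CCV denote the maxima.

Net-Reg is exactly the metric of [2, 3]. Those papers measure violation by the norm of the stacked vector of all constraints. That norm lies between $\sqrt n\,v_t$ and $n\,v_t$, so our violation bounds transfer with these factors.

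## 4. Performance analysis

Recall $\Psi(d)=T\min\{1,\sqrt{HP/M},\sqrt d\,HP/M\}$, so that $\Psi(\infty)=T\min\{1,\sqrt{HP/M}\}$. A bound holds *surely* if it holds on every run that satisfies Assumptions 1–3. This includes runs in which an adversary who knows the seed chooses the functions and graphs adaptively.

We first consider the network-averaged metrics.

**Theorem 1.** Under Assumptions 1–3, there is a deterministic algorithm with a periodic schedule and at most $M$ broadcasts per agent such that, surely,
$$\text{Net-Reg}\le\Gamma,\qquad \text{Net-CCV}\le\text{Max-CCV}\le\Gamma\ln T,\qquad \Gamma=C\big(\sqrt{PT}+\Psi(p)\ln T\big).$$

**Remark 1.** The centralized rate $\sqrt{PT}$ is reached with $M=H\sqrt{pPT}\ln T$, whenever this is at most $T$. For $M=T$, the regret is $O(\sqrt{PT}+\sqrt p\,HP\ln T)$, so the leading term does not depend on the network.

Rule A lets one agent's negative regret offset another's positive regret. The next theorem bounds the regret of each agent.

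**Theorem 2.** Under Assumptions 1–3, the bounds $\text{Max-Reg}\le\Gamma$ and $\text{Max-CCV}\le\Gamma\ln T$ are achieved with budget $M$ in each of the following ways.

1. Surely, by a randomized event-triggered algorithm, with $\Gamma=C(\sqrt{HPT}+\Psi(p)\ln T)$.
2. With probability at least $1-\delta$ on every instance, for any given $\delta\in(0,1)$, by a time-triggered algorithm, with $\Gamma=C\big(\sqrt{HPT}+\Psi(p+\ln(1/\delta)/P)\ln T\big)$.
3. Surely, by a deterministic periodic algorithm, with $\Gamma=C\,\Psi(\infty)$.

**Remark 2.** In part 1, the broadcast count is bounded in expectation on instances fixed in advance. An adaptive adversary may force more broadcasts, but cannot break the performance bounds.

We next show that these rates cannot be improved beyond logarithmic factors.

**Theorem 3.** Let $\mathbb X$ be the unit ball and let $0\le\delta\le10^{-5}$, with $\ln(1/0)=\infty$. For every algorithm with budget $M$, each of the following holds with probability greater than $\delta$ on some instance.

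1. $\text{Net-Reg}\ge c(\sqrt{PT}+\Psi(p))$.
2. $\text{Net-CCV}\ge c\,\Psi(p)$.
3. $\text{Max-Reg}\ge c(\sqrt{HPT}+\Psi(p))$.
4. $\text{Max-Reg}\ge c\,\Psi(p+\ln(1/\delta)/P)$, if the algorithm is time-triggered.
5. $\text{Max-Reg}\ge c\,\Psi(\infty)$, if the algorithm is deterministic.

**Remark 3.** For $H=2$, the hard graph is a fixed undirected star, so the bounds also apply to known and reliable links. For large $H$, the factor $H$ in $\Psi$ uses the fact that agents do not see the links. The regret bounds need no constraints. The instance for part 2 has a moving feasible benchmark, but need not have a point that is feasible at all times.

Theorems 1–3 combine as follows.

**Corollary 1.** In the setting of Theorem 3, consider the smallest common bound on regret and violation that can be guaranteed with budget $M$ and failure probability at most $\delta$. It is given by this table, within a factor $O(\ln^2T)$.

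| Algorithms | Network average | Worst agent |
|---|---|---|
| All | $\sqrt{PT}+\Psi(p)$ | $\sqrt{HPT}+\Psi(p)$ |
| Time-triggered | $\sqrt{PT}+\Psi(p)$ | $\sqrt{HPT}+\Psi(p+\ln(1/\delta)/P)$ |
| Deterministic | $\sqrt{PT}+\Psi(p)$ | $\Psi(\infty)$ |

**Corollary 2.** Fix $p,H,P$ and let $\mathbb X$ be the unit ball. A sure $O(\sqrt T)$ bound on Net-Reg or on Max-Reg requires budget $\Omega(\sqrt T)$, and budget $O(\sqrt T\ln T)$ suffices. For Net-Reg, a deterministic periodic algorithm achieves this. For Max-Reg, every deterministic algorithm and every time-triggered algorithm requires budget $\Omega(T)$.

**Remark 4.** For network averages, event triggering improves the worst case by at most logarithmic factors. For individual agents, its benefit is certainty. A random schedule is as good, up to logarithms, if a polynomially small failure probability is acceptable. It needs quadratically more broadcasts if no failure is acceptable. Deterministic threshold rules, including that of [3], fall in the last row of the table.

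## 5. Conclusions

We have determined, up to logarithms, the trade-off between broadcasts and the larger of dynamic regret and constraint violation, and identified when event triggering improves it.

The results are worst-case bounds with unoptimized constants, and no simulations are reported. Algorithm 1 needs $T,P,H$ in advance. It also evaluates Gaussian integrals and maximizes convex functions over ellipsoids, and we make no claim about its running time. Attaining the same sure guarantees at the computational cost of a gradient method remains open.

## Appendix A. Preliminary lemmas

In this appendix, (2) holds and $\Lambda\le T/\Delta$. Pad the horizon to a multiple of $2L\Delta$ with zero functions and a constant benchmark. Each copy then has at most $N$ steps.

The first lemma shows that the same matrix $A$ governs both what the potential loses to a linear term and what it gains from a kink.

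**Lemma 1.** Let $F(x)=\langle a,x-m\rangle+\sum_r|\langle c_r,x-m\rangle|$, where $\|a\|\le2L$ and $\sum_r\|c_r\|\le L$. With $W^+$ as in (5),
$$\Phi(W^+)-\Phi(W)\ge-2a^\top Aa+864L\sum_r\|Ac_r\|-1/\Lambda.$$

*Proof.* Let $\|b\|\le4L$, so that $\|b\|\le\sigma/(2\kappa)$. The density of $\sigma\xi+b$ relative to that of $\sigma\xi$, evaluated at $\sigma\xi+b$, is $\exp(\langle b,\xi\rangle/\sigma+\|b\|^2/(2\sigma^2))$. This is below $2$ unless $\langle b,\xi\rangle>\kappa\|b\|$, an event of probability at most $e^{-\kappa^2/2}=T^{-2}$. Hence every bounded measurable $\psi\ge0$ satisfies
$$\mathbb E\psi(\sigma\xi+b)\le2\,\mathbb E\psi(\sigma\xi)+T^{-2}\sup\psi. \tag{7}$$

(i) *A linear term.* Put
$$\chi(\theta)=\Phi(W+\theta\langle b,\cdot-m\rangle)=\mathbb E\phi(\sigma\xi-\theta b)-\theta\langle b,m\rangle.$$
Then $\chi'(0)=0$. For $\theta\in[0,1]$, (7) gives
$$-\chi''(\theta)=\mathbb E\,b^\top x'(\sigma\xi-\theta b)\,b\le2b^\top Ab+T^{-2}\|b\|^2/\Lambda.$$
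Since $\|b\|^2/\Lambda\le4L$, we obtain
$$\Phi(W+\langle b,\cdot-m\rangle)-\Phi(W)\ge-b^\top Ab-2LT^{-2}. \tag{8}$$

(ii) *A kink.* Add $|\langle b,x-m\rangle|$ to the objective that defines $\phi(z)$. The new minimum is at least $\phi(z)$. It is also at least the minimum obtained by adding $\langle b,x-m\rangle$. That minimum is attained at $x(z-b)$, so it is at least $\phi(z)+\langle b,x(z-b)-m\rangle$.

Let $\zeta=\langle b,x(\sigma\xi)-m\rangle$. Then $\mathbb E\zeta=0$ and $|\zeta|\le2\|b\|$. Using (7),
$$\Phi(W+|\langle b,\cdot-m\rangle|)-\Phi(W)\ge\mathbb E[\langle b,x(\sigma\xi-b)-m\rangle]_+\ge\tfrac14\mathbb E|\zeta|-\|b\|T^{-2}.$$
For every unit vector $e$, Gaussian integration by parts gives
$$\sigma\,b^\top Ae=\mathbb E[\zeta\langle e,\xi\rangle]\le\kappa\,\mathbb E|\zeta|+2\|b\|T^{-2}.$$
The inequality follows by splitting at $|\langle e,\xi\rangle|=\kappa$. Since $\sigma/(4\kappa)=864L$,
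$$\Phi(W+|\langle b,\cdot-m\rangle|)-\Phi(W)\ge864L\|Ab\|-2\|b\|T^{-2}. \tag{9}$$

(iii) *Combining the terms.* The functional $\Phi$ is concave in $W$. Discard any zero $c_r$ and put $b_r=2Lc_r/\|c_r\|$. The function $W+F$ is a convex combination of $W+\langle2a,\cdot-m\rangle$ with weight $1/2$, of the functions $W+|\langle b_r,\cdot-m\rangle|$ with weights $\|c_r\|/(2L)$, and of $W$. By (8) and (9),
$$\Phi(W+F)-\Phi(W)\ge-2a^\top Aa+864L\sum_r\|Ac_r\|-3LT^{-2}.$$

(iv) *Passing to $W^+$.* The function $\frac\Lambda2\|x\|^2-\langle z,x\rangle$ is $(\Lambda+\|z\|)$-Lipschitz on $\mathbb X$, whose diameter is at most $2$. Replacing $W+F$ by $W^+$ therefore lowers the minimum at $z$ by at most $2[\|z\|-\Lambda]_+$.

Gaussian concentration states that $\Pr(\|\xi\|>\sqrt p+u)\le e^{-u^2/2}$. By (2), the expected decrease is at most $2\sigma\int_\kappa^\infty e^{-u^2/2}du\le\sigma T^{-2}$. Finally, $(3L+\sigma)T^{-2}\le\Lambda T^{-2}\le1/\Lambda$. ∎

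We now analyze one epoch. Let $u$ be the benchmark at its first iteration, and let $P'$ be the path length of the benchmark over its time span. Let $f_s^*$ be the average of $f_t(y_t)$ over step $s$, and set
$$\varrho=\frac1n\sum_{i,s}\big(\tilde f_s(m+d_{i,s})-f_s^*\big),\qquad V_i=\sum_s\tilde v_s(m+d_{i,s}).$$
By the property of the extensions, the epoch contributes at most $\Delta\varrho$ to Net-Reg and at most $\Delta V_i$ to $\mathrm{CCV}_i$. The same property shows that each step contributes at least $-2$ to $\varrho$.

**Lemma 2.** Under either rule, $V_i\le2U$ for all $i$, $0\le U\le3L$, and
$$\tfrac12(\varrho/q+U)\le Z+\Phi(W^+)-\Phi(W)-F(u)+LP'+1/\Lambda. \tag{10}$$

*Proof.* Both rules ensure $\pm3d_{i,s}\in E$. Fix $j,s$, drop these indices, and put $\eta=108L\|Ak\|$. The function $h$ is nonnegative and $2$-Lipschitz, with $h(0)=0$. Thus $\|k\|\le1$.

If $y^*$ is the chosen maximizer, then $h(y^*)\le\langle2k,y^*\rangle\le\eta$. The subgradient inequality gives $h(y)\ge2\langle k,y\rangle-\eta$. Together with $h\ge0$, this yields
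$$h\le\eta\ \text{ on }E,\qquad h(y)\ge\langle k,y\rangle+|\langle k,y\rangle|-\eta\ \text{ on }\mathbb R^p. \tag{11}$$
Summing $\eta$ over $s$ and averaging over $j$ gives $J$.

(i) *Violation.* By the subdifferential sum rule, $\omega=\frac12(\omega^f/q+\omega^v)$ for subgradients $\omega^f,\omega^v$ of $\tilde f,\tilde v$ at $m$. So the linearization error of $\tilde v$ lies in $[0,2\eta]$ on $E$. If $\pm3d\in E$, then $\tilde v(m\pm3d)\ge0$ implies $3|\langle\omega^v,d\rangle|\le\tilde v(m)+2\eta$. Therefore
$$\tfrac23(\tilde v(m)-\eta)\le\tilde v(m+d)\le\tfrac43(\tilde v(m)+2\eta).$$
Summing over $s$ and averaging over $j$ gives
$$U-2J\le V_i\le2U. \tag{12}$$
Feasibility of the benchmark gives $\tilde v_s(m)\le2$. Also $J\le108L^2/\Lambda\le L$, so $U\le3L$.

(ii) *Loss.* By (11) and (4),
$$\frac1n\sum_{i,s}\ell_s(m+d_{i,s})\le\sum_s\ell_s(m)+\sum_s\langle\omega_s,d_s\rangle+J,$$
$$\sum_s\ell_s(m)+F(u)-J\le\sum_s\ell_s(u)\le\sum_s\frac{f_s^*}{2q}+LP'.$$
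Combining these with the lower bound in (12),
$$\tfrac12(\varrho/q+U)\le\sum_s\langle\omega_s,d_s\rangle+3J-F(u)+LP'. \tag{13}$$

(iii) *Potential.* Take expectations in (4), first with $y=\xi$ and then with $y=A\xi$. This gives
$$\frac1n\sum_{j,r}\|c_{j,r}\|\le L,\qquad \frac{864L}n\sum_{j,r}\|Ac_{j,r}\|\ge4J.$$
The vector $a=\Omega+\bar k$ satisfies $\|a\|\le2L$ and
$$2a^\top Aa\le4\Omega^\top A\Omega+4L\|A\bar k\|\le4\Omega^\top A\Omega+J.$$
Lemma 1 now gives $3J\le\Phi(W^+)-\Phi(W)+4\Omega^\top A\Omega+1/\Lambda$. Substituting into (13) proves (10). ∎

Index the epochs of one copy by $b=1,\dots,\bar b$.

**Lemma 3.** Let $q_1=1$ and $q_{b+1}=q_b(1+U_b/(4R))$, where $0\le U_b\le4R$. Suppose that $\sum_b\varrho_b\ge-2N$ and
$$\sum_{b\ge a}\tfrac12(\varrho_b/q_b+U_b)\le R\qquad\text{for every }a. \tag{14}$$
Then $\sum_b\varrho_b\le2R$ and $\sum_bU_b\le8R\ln(2+N/R)$.

*Proof.* Put $q_0=0$ and $\bar q=q_{\bar b+1}$. Multiply (14) by $2(q_a-q_{a-1})\ge0$ and sum over $a$. Since $q_bU_b=4R(q_{b+1}-q_b)$, we get
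$$\sum_b\varrho_b+4R(\bar q-1)\le2R\bar q.$$
Hence $\sum_b\varrho_b\le2R$ and $\bar q\le2+N/R$. Finally, $\ln\bar q\ge\sum_bU_b/(8R)$, because $\ln(1+u)\ge u/2$ on $[0,1]$. ∎

**Lemma 4.** Suppose that both copies satisfy
$$\sum_{b\ge a}Z_b\le2\Lambda P+9N/\Lambda\qquad\text{for every }a. \tag{15}$$
Then $\text{Net-Reg}\le C\Delta\Lambda P$ and $\text{Max-CCV}\le C\Delta\Lambda P\ln T$.

*Proof.* Each $W_b$ is convex and $2\Lambda$-Lipschitz, and $\sigma\mathbb E\|\xi\|\le\Lambda$. Thus
$$-5\Lambda\le\Phi(W_b)-W_b(u)\le\Lambda/2\qquad\text{for all }u\in\mathbb X.$$
Set $u_{\bar b+1}=u_{\bar b}$. By (5),
$$-F_b(u_b)\le W_b(u_b)-W_{b+1}(u_{b+1})+2\Lambda\|u_{b+1}-u_b\|.$$
Sum (10) over $b\ge a$ and telescope. The left side of (14) is at most
$$\tfrac{11}2\Lambda+2\Lambda P+LP+2\Lambda P+10N/\Lambda\le21\Lambda P=R.$$
Apply Lemma 3 and $V_i\le2U$, multiply by $\Delta$, and add the two copies. ∎

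Lemmas 1–4 hold on every run. The last lemma concerns the random probe.

**Lemma 5.** On a fixed instance, an $L$-step epoch of Rule B satisfies
$$\mathbb E\big[e^{\theta(Z-9L/\Lambda)}\mid\text{earlier epochs}\big]\le1,\qquad\theta=\Lambda/(324L^2).$$

*Proof.* Given the earlier epochs, $A$ and all $\omega_s$ are determined and do not depend on $\tau$. Write $|y|^2=y^\top Ay$. Define $Y_L=0$, $Y_{s-1}=\omega_s+\lambda Y_s$, and
$$\mathcal E=|Y_0|^2+(1-\lambda^2)\sum_{s=1}^L|Y_s|^2.$$
Squaring the recursion and summing gives
$$2\lambda\sum_s\omega_s^\top AY_s=\mathcal E-\sum_s|\omega_s|^2.$$
Summing the recursion itself gives $\Omega=Y_0+\frac1L\sum_{s=1}^LY_s$. Since $1-\lambda^2\ge1/L$, it follows that $|\Omega|^2\le2\mathcal E$.

The second term of (6) is $X=-18L\lambda\,\omega_\tau^\top AY_\tau$. From the identities above and $A\preceq I/\Lambda$,
$$\mathbb EX\le-9\mathcal E+\frac{9L}\Lambda,\qquad|X|\le\frac{18L^2}\Lambda,\qquad\mathbb EX^2\le\frac{324L^2}\Lambda\cdot\frac1L\sum_{s=1}^L|Y_s|^2\le\frac{\mathcal E}\theta.$$
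In particular, $Z-9L/\Lambda\le-\mathcal E+X-\mathbb EX$ and $\theta|X-\mathbb EX|\le1$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta\mathcal E}$, which proves the claim. ∎

## Appendix B. Proof of Theorem 1

We use whichever of three algorithms has the smallest bound for the given parameters.

(i) A constant common decision needs no broadcasts and has regret and violation at most $2T$. If $M<16HP$, then $\Psi(d)\ge T/16$ for all $d\ge1$, so this proves Theorems 1 and 2. Assume from now on that $M\ge16HP$.

(ii) Take $\Delta=\lceil HT/M\rceil$, $N=2T/\Delta$, $\Lambda=\sqrt{N/P}\ge1$ and $R=21\Lambda P$. Two copies alternate steps and make an exchange after each step. This costs at most $HT/\Delta\le M$ broadcasts.

Each copy runs projected gradient descent [17] on $\ell_b=\frac12(\tilde f_b/q_b+\tilde v_b)$ with step size $2/\Lambda$. All agents play its iterate $x_b$, and $q$ is updated by (5) with $U_b=\tilde v_b(x_b)\le2$. The standard inequality is
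$$\ell_b(x_b)-\ell_b(u_b)\le\tfrac\Lambda4\big(\|x_b-u_b\|^2-\|x_{b+1}-u_b\|^2\big)+1/\Lambda.$$
Replacing $u_b$ by $u_{b+1}$ changes a squared distance by at most $4\|u_{b+1}-u_b\|$. The left side of (14) is therefore at most $\Lambda+\Lambda P+N/\Lambda+P\le R$. By Lemma 3,
$$\text{Max-Reg}\le CT\sqrt{HP/M},\qquad\text{Max-CCV}\le CT\sqrt{HP/M}\,\ln T.$$

(iii) Use Rule A with equality in (2). Each agent broadcasts at most $HT/L\le M$ times. The average displacement is $d_s=-8A\sum_{s'<s}\omega_{s'}$, so (1) gives
$$Z=4\sum_s\omega_s^\top A\omega_s\le4L/\Lambda.$$
Thus (15) holds on every run. If $\Lambda\le T/\Delta$, Lemma 4 applies. Otherwise the constant decision already satisfies its conclusion. In both cases,
$$\Delta\Lambda P\le C\big(\sqrt{PT}+\sqrt p\,(HPT/M)\ln T\big).$$
The minimum of the three bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Part 3 follows from (i) and (ii) of Appendix B. Those two algorithms also supply the first two terms of $\Psi$ in parts 1 and 2. For the third term, use Rule B. As before, we may assume $M\ge16HP$ and $\Lambda\le T/\Delta$. All agents play the same point, so Net-Reg equals Max-Reg.

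(i) *Performance.* An $L$-step epoch has $Z\le22L^2/\Lambda\le\Lambda$. A one-step epoch has $Z\le4/\Lambda$ and cannot increase $D$. Hence $D\le2\Lambda P$ on every run. By its recursion, $D$ dominates the sum of $Z-9L'/\Lambda$ over every final segment of the completed epochs. So (15) holds surely, and Lemma 4 applies. With equality in (2),
$$\Delta\Lambda P\le C\big(\sqrt{HPT}+\sqrt p\,(HPT/M)\ln T\big).$$

(ii) *Broadcasts.* Consider the variant that ignores the event-triggering check. It is time-triggered, and each agent broadcasts at most
$$4H\lceil T/(2LH)\rceil\le2T/L+4H\le M/2$$
times. Fix an instance. By Lemma 5, the products of $e^{\theta(Z_b-9L/\Lambda)}$ from any starting epoch form a nonnegative supermartingale. Ville's maximal inequality, with a union bound over starting epochs and copies, gives
$$\Pr(\text{$D$ ever exceeds $\Lambda P$ in either copy})\le2T\exp\Big(-\frac{\Lambda^2P}{324L^2}\Big). \tag{16}$$
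By (2), this is at most $1/T$. Outside this event, Rule B coincides with the variant. Its expected broadcast count is thus at most $M/2+1\le M$. This proves part 1.

(iii) *Time triggering.* Use the variant, and increase $\Lambda$ if necessary to $18L\sqrt{\ln(2T/\delta)/P}$. By (16), condition (15) holds with probability at least $1-\delta$. The bound on $\Delta\Lambda P$ in (i) remains valid with $p$ replaced by $p+\ln(1/\delta)/P$. This proves part 2. ∎

## Appendix D. Proof of Theorem 3

For parts 1–4 we draw the instance at random, independently of the seed. A lower bound on the joint probability then holds for some fixed instance. Functions that are not specified are zero.

Let $H'=\lfloor H/2\rfloor\ge H/3$, and divide time into windows of $H'$ iterations. All edges into agent 1 are always present. The edges out of agent 1 are present in one *open* iteration of each window. There are no other edges. Any $2H'-1$ consecutive iterations contain a whole window, so Assumption 2 holds.

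A *delivery* is a broadcast of agent 1 in an open iteration. Let $\mathcal D$ be the number of deliveries. Unless stated otherwise, agents $1,\dots,\lceil n/2\rceil$ are *informed* and receive identical functions. The other agents, which include agent $n$, receive zero functions. Their decisions depend only on the seed and on the times and contents of past deliveries.

**Lemma 6.** If the open iterations are independent and uniform in their windows, and independent of the functions, then $\mathbb E\mathcal D\le6M/H$.

*Proof.* Fix a window. Condition on the seed, the functions, and the earlier open iterations. Let $\mathcal A$ be the set of iterations of the window in which agent 1 would broadcast if nothing were delivered in it. A delivery occurs with probability $|\mathcal A|/H'$.

If the open iteration is the $r$th element of $\mathcal A$, agent 1 broadcasts at least $r$ times in the window. If it lies outside $\mathcal A$, agent 1 broadcasts $|\mathcal A|$ times. The expected count is therefore at least $|\mathcal A|/2$. Summing over windows gives $\mathbb E\mathcal D\le2M/H'$. ∎

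The next lemma is a probability version of the random-sign argument used in [5, 7].

**Lemma 7.** Take $K\ge P/2$ disjoint intervals of length $t_0$, in time order. Let $f_t(x)=\alpha\varepsilon_jx^{(1)}$ on the $j$th interval, where $\alpha\ge1/2$ and the $\varepsilon_j$ are independent uniform signs. Suppose the decisions in interval $j$ are determined by $\varepsilon_1,\dots,\varepsilon_{j-1}$. Then, with probability at least $1/64$, the regret is at least $t_0\sqrt{KP}/12$ against a benchmark of path length at most $P$.

*Proof.* Split the intervals into $G=\lceil P/2\rceil\le K$ consecutive groups, each of size at least $K/(2G)$. Let $\Sigma_e$ be the sum of the signs in group $e$. In each group, the benchmark takes the better of the points $\pm(1,0,\dots,0)$. Its path length is at most $2(G-1)\le P$.

The regret is $\alpha t_0Y$, where $Y=\sum_j\varepsilon_j\bar x_j+\sum_e|\Sigma_e|$ and $\bar x_j\in[-1,1]$ is determined by the earlier signs. A sum of $r$ independent signs has mean absolute value at least $\sqrt{r/2}$ [20]. Hence $\mathbb EY\ge\sqrt{KG}/2$, while $(\mathbb EY^2)^{1/2}\le2\sqrt{KG}$. By Cauchy–Schwarz, $\Pr(Y>\sqrt{KG}/4)\ge1/64$. ∎

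Put
$$S=\max\{M/H,P\},\qquad Q=\min\{T,\lceil96S\rceil\},\qquad t_0=\lfloor T/Q\rfloor.$$
Then $S\le Q\le97S$, and $\Psi(d)=T\min\{\sqrt{P/S},\sqrt d\,P/S\}$ for $d\ge1$. Divide the first $Qt_0\ge T/2$ iterations into $Q$ *phases* of length $t_0$.

(i) *The square-root terms.* Give all agents the same linear loss, with a fresh sign at every iteration. Condition on the seed and apply Lemma 7 to the average decision, with intervals of length one. This gives $\text{Net-Reg}\ge\sqrt{PT}/12$ with probability at least $1/64$.

Next, open the last iteration of every window, and give the informed agents a fresh sign in each complete window. Apply Lemma 7 to agent $n$, with the windows as intervals. This gives $\mathrm{Reg}_n\ge c\sqrt{HPT}$ with probability at least $1/64$.

(ii) *The term $\Psi(p)$.* We reveal a target one coordinate at a time, as in the hypercube construction for chasing convex bodies [19]. Use the graph of Lemma 6, and put
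$$k=\min\{p,\lfloor S/P\rfloor\},\qquad a=\frac{P\sqrt k}{2Q}.$$
Group the phases into consecutive runs of $k$, the last possibly shorter. If phase $j$ is the $r$th of its run, the informed agents receive the loss and the constraint function $|x^{(r)}-a\varepsilon_j|$.

During a run, the benchmark has the corresponding coordinates equal to $a\varepsilon_j$ and all others zero. It has zero loss and zero violation. Its norm is at most $a\sqrt k\le1$, and its path length is at most $(Q/k)\cdot2a\sqrt k=P$.

Condition on the seed, the graph, and the signs before phase $j$. The decisions that the uninformed agents would make in this phase without a delivery are then fixed. Since $|x-a|+|x+a|\ge2a$, one of the two signs makes their cumulative value of $|x^{(r)}-a\varepsilon_j|$, averaged over these agents, at least $at_0$. Select such a sign, and call the phase *bad* if it is drawn.

The number of bad phases is binomial with parameters $Q$ and $1/2$. It is at least $Q/2$ with probability at least $1/2$. If $Q=T$, a delivery comes too late to affect its own phase. Otherwise $Q\ge96M/H$, and Lemma 6 with Markov's inequality gives
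$$\Pr(\mathcal D\le Q/4)\ge3/4. \tag{17}$$
In either case, with probability at least $1/4$, at least $Q/4$ phases incur the cost above.

At least half of the agents are informed, at least a third are uninformed, and no agent has negative regret. Thus both Net-Reg and Net-CCV are at least $at_0Q/24\ge c\,\Psi(p)$. The regret argument also works with the constraints removed. Together with (i), this proves parts 1–3.

If $Q=T$, then $\Psi(\infty)\le10\sqrt{PT}$, so parts 4 and 5 follow from part 3. Assume from now on that $Q=\lceil96S\rceil$.

(iii) *Time-triggered algorithms.* If $\ln(1/\delta)\le P$, part 4 follows from part 3. Otherwise let
$$K=\min\big\{\lfloor Q/2\rfloor,\lfloor\tfrac12\log_2(1/\delta)\rfloor\big\}\ge\tfrac12\min\{S,\ln(1/\delta)\}\ge P/2.$$
Use the graph of Lemma 6. Choose a uniformly random set of $K$ phases, and give the informed agents the linear losses of Lemma 7 in these phases.

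The delivery times depend only on the seed and the graph. On the event in (17), the chosen phases avoid all deliveries with probability at least $(1-\mathcal D/(Q-K))^K\ge2^{-K}$. When they do, Lemma 7 applies to agent $n$, conditionally on the seed, the graph and the chosen phases. Hence
$$\mathrm{Reg}_n\ge t_0\sqrt{KP}/12\ge c\,\Psi(\ln(1/\delta)/P)$$
with probability at least $2^{-K}/128$. This probability is positive and at least $\sqrt\delta/128$, so it exceeds $\delta$. Part 4 now follows from part 3 and $\Psi(p+d)\le\Psi(p)+\Psi(d)$.

(iv) *Deterministic algorithms.* We construct a fixed instance by simulating the algorithm. The argument is related to the switching lower bound of [18], but here an agent may keep moving between messages.

In each window, open the first iteration in which agent 1 is silent, or the last iteration if there is none. Every delivery then costs $H'$ broadcasts, so $\mathcal D\le3S$.

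Form $G=\lceil P/2\rceil$ groups of $K=\lfloor Q/G\rfloor$ consecutive phases. Then $K\ge96$ and $GK\ge95S$. Put $\rho=t_0\sqrt K$.

The informed agents receive losses $\gamma_tx^{(1)}$ with $\gamma_t\in\{0,\pm1\}$. Write $x_t=x_{n,t}^{(1)}$. Within a group, let $z$ be the running sum of the $\gamma_t$, and put
$$\Theta=\sum\gamma_tx_t+\frac{z^2}{2\rho}.$$
If $|z|\ge\rho$ at the start of a phase, use zero losses for the rest of the group. Thus $|z|\le3\rho/2$ throughout.

Otherwise, let $z_0$ be the value of $z$ at the start of the phase. Compute the decisions that agent $n$ would make in the phase without a delivery, and put $e_t=x_t+z_0/\rho$ for these decisions.

- If $|e_t|>t_0/\rho$, set $\gamma_t=\operatorname{sign}e_t$.
- On the remaining iterations, use one common sign that makes their sum of $\gamma_te_t$ nonnegative.
- After a delivery, use zero losses for the rest of the phase.

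The change of $\Theta$ over the phase is $\sum\gamma_te_t+(\sum\gamma_t)^2/(2\rho)$. If the phase contains a delivery, this is at least $-t_0^2/\rho=-\rho/K$. If it does not, then either at least $t_0/4$ iterations are of the first kind, or $|\sum\gamma_t|\ge t_0/2$. In both cases the change is at least $\rho/(8K)$.

Let $\alpha\ge1/2$ be the fraction of informed agents. Against the better of the points $\pm(1,0,\dots,0)$, the regret of agent $n$ in the group is
$$\alpha\Big(\Theta+|z|-\frac{z^2}{2\rho}\Big).$$
The quantity $|z|-z^2/(2\rho)$ is nonnegative, and it is at least $3\rho/8$ if the group was stopped early. So, whether or not it was stopped, a group with $\mathcal D'$ deliveries has regret at least $\alpha\rho(K-9\mathcal D')/(8K)$.

The benchmark has path length at most $2(G-1)\le P$, and $9\mathcal D\le27S\le GK/2$. Summing over groups gives
$$\mathrm{Reg}_n\ge\frac{G\rho}{32}\ge cT\sqrt{P/S}=c\,\Psi(\infty).$$
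This proves part 5. ∎

## References

[1] X. Cao, T. Başar, Decentralized online convex optimization with event-triggered communications, *IEEE Trans. Signal Process.* 69 (2021).

[2] X. Yi, X. Li, T. Yang, L. Xie, T. Chai, K. H. Johansson, Regret and cumulative constraint violation analysis for distributed online constrained convex optimization, arXiv:2105.00321.

[3] K. Zhang, X. Yi, Y. Li, M. Cao, T. Chai, T. Yang, Distributed online constrained convex optimization with event-triggered communication, arXiv:2311.01957.

[4] Z. Pan, T. Li, Y. Guo, G. Chen, KKT-perturbation-aware communication for fully distributed online convex optimization with nonseparable coupling, arXiv:2611.11827.

[5] L. Zhang, S. Lu, Z.-H. Zhou, Adaptive online learning in dynamic environments, *NeurIPS*, 2018.

[6] A. Sinha, R. Vaze, Optimal algorithms for online convex optimization with adversarial constraints, *NeurIPS*, 2024.

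[7] Y. Wan, G. Wang, W.-W. Tu, L. Zhang, Projection-free distributed online learning with sublinear communication complexity, arXiv:2103.11102.

[8] N. Agarwal, S. Kale, K. Singh, A. Thakurta, Improved differentially private and lazy online convex optimization, arXiv:2312.11534.

[9] N. Mhaisen, G. Iosifidis, Dynamic regret in online convex optimization with indicator switching costs, arXiv:2609.30556.

[10] M. Sellke, Chasing convex bodies optimally, arXiv:1905.11968.

[11] A. Kalai, S. Vempala, Efficient algorithms for online decision problems, *J. Comput. Syst. Sci.* 71 (2005).

[12] S. Bubeck, Y. T. Lee, R. Eldan, Kernel-based methods for bandit convex optimization, *STOC*, 2017.

[13] C. Gan, Optimal bandits with switching costs: $(T/\log T)^{2/3}$ regret, arXiv:2611.29438.

[14] E. S. Page, Continuous inspection schemes, *Biometrika* 41 (1954).

[15] M. J. Weinberger, E. Ordentlich, On delayed prediction of individual sequences, *IEEE Trans. Inf. Theory* 48 (2002).

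[16] M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$, *Proc. Amer. Math. Soc.* 108 (1990).

[17] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *ICML*, 2003.

[18] L. Chen, Q. Yu, H. Lawrence, A. Karbasi, Minimax regret of switching-constrained online convex optimization: No phase transition, *NeurIPS*, 2020.

[19] J. Friedman, N. Linial, On convex body chasing, *Discrete Comput. Geom.* 9 (1993).

[20] S. J. Szarek, On the best constants in the Khinchin inequality, *Studia Math.* 58 (1976).
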